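# The Minimax Price of Hyperparameter-Free Self-Consistency

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive self-consistency (SC) shares a budget of LLM samples among the questions of a dataset. The best allocation depends on the dataset, so a hyperparameter-free method has to learn it while sampling. We determine the worst-case cost of doing so. The model has $N$ independent questions and a hard budget of $\bar x\ge3$ samples per question on average. Algorithms see only which answers coincide, and the goal is to return each question's most likely answer.

For free-response questions and large $N$, the minimax excess error over the best dynamic allocation for the dataset has exact order $\min\{1,\bar x/\ln^3N\}$. Uniform near-optimality therefore requires, and is achieved with, a number of questions exponential in $\bar x^{1/3}$. For a fixed number $K\ge3$ of answers, the minimax excess error vanishes as $N\to\infty$ if and only if $N/\bar x^{K/2-1}\to\infty$. Up to constants, the lower bounds persist when the algorithm knows the margin distribution, has a labeled calibration set of size $N$, and receives any constant multiple of the budget. Given such a calibration set, the free-response law also holds for accuracy on datasets where the most likely answer can be wrong.

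## 1 Introduction

Self-consistency (Wang et al., 2023) samples several chains of thought and returns the most frequent answer. Adaptive variants save samples by concentrating on undecided questions (Aggarwal et al., 2023; Li et al., 2024). Feng et al. (2026) moved the analysis from single questions to whole datasets. They related the error to the distribution of the *margin* between the two most likely answers and derived scaling laws from it. They also proposed Blend-ASC, a method meant to serve every dataset and budget without tuning.

This goal raises a basic question. **Can one algorithm be nearly as good as the best algorithm designed for the dataset at hand?** Several recent methods estimate an allocation from data (Liu et al., 2026; Z. Wang et al., 2026; S. Wang et al., 2026). To our knowledge, the amount of data that this requires has not been determined.

Per-question theory suggests that little data should be needed. The error exponent of SC depends only on the top two probabilities, and the remaining answers can be merged into a tail (Feng et al., 2026). We show that on datasets this tail sets the worst-case difficulty. Its shape can reveal whether a close vote is worth resolving, and $n$ samples distinguish $\exp(\Theta(n^{1/3}))$ shapes. An algorithm that does not know the dataset must learn what each shape means.

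We make three contributions, all in the model of Section 2, for $\bar x\ge3$ and large $N$.

1. **A sharp law for free response.** The minimax excess error on aligned datasets is $\Theta(\min\{1,\bar x/\ln^3N\})$. We also find its exact order for every number of answers $K\ge\sqrt{\ln N}$ (Theorem 1).
2. **A sharp threshold for multiple choice.** For fixed $K\ge3$, the critical dataset size is $\bar x^{K/2-1}$ (Theorem 2). Above this size we determine the exponent of the decay only approximately.
3. **A minimax-optimal algorithm.** The rate of Theorem 1 is attained by Pilot-SC, which samples a few questions deeply and optimizes its stopping rule on their empirical answer distributions. With calibration labels, it attains the same rate when questions may be misaligned (Corollary 4).

## 2 Self-Consistency as a Learning Problem on Datasets

**Setup.** A question $q$ consists of an answer distribution $\mu(\cdot\mid q)$ on a countable set and a correct answer $r^*$. It is *aligned* if $r^*$ is the unique mode. If the probabilities are $p_1\ge p_2\ge\cdots$, its margin is $m=(\sqrt{p_1}-\sqrt{p_2})^2$. A dataset is a distribution $\mathcal D$ over questions, and it is aligned if its questions are.

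An algorithm receives $N$ independent questions from $\mathcal D$ and may draw at most $T=N\bar x$ samples. At each step it selects a question, using all past observations and its own randomness, and draws a fresh answer. As in Huang et al. (2026), it observes only which answers to the same question coincide. For each question it finally returns one of the sampled answers or abstains. Abstaining counts as an error.

**Excess error.** Let $\mathrm{err}(\mathcal A,\mathcal D)$ be the expected fraction of errors of algorithm $\mathcal A$. The best dynamic allocation for $\mathcal D$ has error

$$\mathrm{err}^*(\mathcal D)=\inf_{\mathcal A}\mathrm{err}(\mathcal A,\mathcal D),$$

where the infimum is over algorithms with budget $T$. This benchmark may depend on $\mathcal D$ in any way, but it must learn about each individual question by sampling. The price of not knowing the dataset is

$$\mathcal R_K(N,\bar x)=\inf_{\mathcal A}\ \sup_{\mathcal D}\ \big[\mathrm{err}(\mathcal A,\mathcal D)-\mathrm{err}^*(\mathcal D)\big].$$

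The supremum is over aligned datasets with at most $K$ answers per question. Free response is the case $K=\infty$. The algorithm knows $N$, $\bar x$ and $K$.

**Scope.** We use exact error probabilities, with no exponential error model. The results are worst-case statements, and we have not optimized constants or running time. Below, $c$ and $C$ denote positive constants, which are absolute unless stated otherwise.

## 3 Scaling Laws for the Excess Error

**Main result.** The key quantity is the number of samples per question up to which the optimal allocation can be learned. It is

$$n^*=k^3N^{2/k},\qquad k=\min\{K,\ln N\}.$$

> **Theorem 1.** There are absolute constants $c,C,N_0$ such that, for all $N\ge N_0$, $\bar x\ge3$ and $\sqrt{\ln N}\le K\le\infty$,
> $$c\min\{1,\bar x/n^*\}\le\mathcal R_K(N,\bar x)\le C\min\{1,\bar x/n^*\}.$$
> In particular, $\mathcal R_\infty(N,\bar x)=\Theta(\min\{1,\bar x/\ln^3N\})$.

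All proofs are in Appendix A. For small $\epsilon$, guaranteeing excess error $\epsilon$ on free-response questions takes $\exp(\Theta((\bar x/\epsilon)^{1/3}))$ questions. With a fixed number of answers, polynomially many suffice.

> **Theorem 2.** Fix $K\ge3$ and let $\zeta=\bar x^{K/2-1}/N$. For $\bar x\ge3$ and $N\ge N_K$,
> $$c_K\min\{1,\zeta^{2/K}\}\le\mathcal R_K(N,\bar x)\le C_K\,\zeta^{2/(K+22)}.$$
> Hence, as $N\to\infty$, $\mathcal R_K\to0$ if and only if $N/\bar x^{K/2-1}\to\infty$.

The critical dataset size is thus $\bar x$ for four options and $\bar x^4$ for ten.

**Comparison with prior work.** For binary problems, Tao et al. (2019) and Ouhamma et al. (2021) compete with a *non-adaptive* oracle, up to constant factors in the error exponent. Huang et al. (2026) show that knowing the answer probabilities, or a finite list of candidates for them, shortens the stopping time on one question as the target error tends to zero. Theorems 1 and 2 compete with every adaptive algorithm at the same finite budget, and they charge for learning the prior.

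**Power-law margins.** For margin density proportional to $m^{-r}$, Feng et al. (2026) obtain the rate $\bar x^{-(1-r)/r}$ for oracle fixed allocation under their error model. Their main case is $r=1/2$. The obstruction in Theorem 1 remains when small margins are this rare.

> **Corollary 3.** Fix $r\in(0,1)$. Restrict to aligned free-response datasets with $\mathbb P(m\le t)\le t^{1-r}$ for all $t\in(0,1]$. Let $\bar x\to\infty$ with $N\bar x^{-(1-r)/r}\to\infty$. The minimax excess error over this class is $o(\bar x^{-(1-r)/r})$ if and only if $\ln N/\bar x^{1/(3r)}\to\infty$.

For $r=1/2$, making the excess error negligible against the $1/\bar x$ law requires $\ln N\gg\bar x^{2/3}$.

**Misaligned questions.** When the mode can be wrong, the best algorithm may deliberately return a minority answer. Labels allow such behavior to be learned, at the same rate.

> **Corollary 4.** Allow all datasets with at most $K$ answers per question, aligned or not. Give the algorithm $N$ additional calibration questions from $\mathcal D$. It may sample them within its budget and is told which of those samples are correct. Under the assumptions of Theorem 1, the minimax excess error is again $\Theta(\min\{1,\bar x/n^*\})$.

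## 4 Limits and Algorithms for Adaptive Self-Consistency

### 4.1 Tails as Fingerprints

All our lower bounds come from one construction. A fraction $\bar x/n$ of the questions have two nearly tied answers, so the budget allows about $n$ samples for each of them. A few of these votes can be resolved with a large multiple of $n$ samples, and the others are far too close. The tail of each question is a fingerprint that tells the two kinds apart, but only to an algorithm that knows the dataset.

> **Proposition 5.** For every $L\ge1$ there are $c,C>0$, depending only on $L$, with the following property. Let $\bar x\ge3$, let $d\ge1$ be an integer, let $n\ge C\bar x$, and put $\rho=\bar x/n$. Suppose that
> $$\rho N\ge C\qquad\text{and}\qquad(cn/d^3)^{d/2}\ge C\rho N.$$
> Then there is a finite family of aligned datasets with at most $d+2$ answers per question such that:
>
> 1. All members have the same margin distribution. A fraction $1-\rho$ of the questions have a single answer, and the others have margin at least $c/n$.
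> 2. Every algorithm with budget $LT$ has error at least $\mathrm{err}^*(\mathcal D)+c\rho$ on some member $\mathcal D$.
>
> This remains true if the algorithm is given $N$ further questions from $\mathcal D$, together with their exact answer distributions and correct answers.

The benchmark $\mathrm{err}^*$ here still has budget $T$. So knowing the margin distribution is not enough to allocate optimally, and no fixed multiple of the budget makes up the difference.

### 4.2 Matching the Limit: Pilot-SC

A *rule* $\pi$ is a randomized procedure for one question that uses at most $n$ samples. Summarize $n$ samples by $Y$, which consists of the count of the correct answer and the multiset of the other nonzero counts. Let $P_q$ be the law of $Y$.

By exchangeability, given $Y$, the arrangement of the samples has a law that does not depend on $q$. Hence there are functions $a_\pi\in[0,1]$ and $b_\pi\in[0,n]$ of $Y$ such that $\pi$ has accuracy $P_qa_\pi$ and expected cost $P_qb_\pi$. We write $Pf=\sum_yP(y)f(y)$.

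> **Pilot-SC.** Take integers $n\ge6\bar x$, $M$ and $n'$, and put $\epsilon=\bar x/n$.
>
> 0. *Screen (optional).* Spend at most $\epsilon\bar x$ samples on each question, using a fixed test that either settles it or leaves it open. Without a screen, all questions are open.
> 1. *Pilot.* For each open question $q_i$ among the first $M$, draw $n'$ fresh answers. Let $\hat q_i$ be their empirical distribution, with a most frequent answer treated as correct. Set $\hat P=M^{-1}\sum_iP_{\hat q_i}$, summing over these open questions.
> 2. *Plan.* Choose a rule $\hat\pi$ that maximizes $\hat Pa_\pi$ subject to $\hat Pb_\pi\le(1-3\epsilon)\bar x$.
> 3. *Deploy.* Run $\hat\pi$ with fresh samples on the remaining open questions, in order, until the budget runs out.

Step 2 is a finite linear program over mixtures of deterministic rules. The proofs set all parameters from $N$, $\bar x$ and $K$. The analysis uses the Shtarkov sum (Shtarkov, 1987) of a class $\mathcal Q$ of questions,

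$$S_n(\mathcal Q)=\sum_y\sup_{q\in\mathcal Q}P_q(y).$$

> **Proposition 6.** Suppose that $Mn'\le\epsilon T$, $n'\ge\bar x$ and $N\ge\epsilon^{-4}$. Suppose also that the screen answers a random question wrongly with probability at most $\epsilon$. Then, for any class $\mathcal Q$, the excess error of Pilot-SC is at most $8\epsilon+5\eta/\epsilon$, where, for $q\sim\mathcal D$,
> $$\eta=\mathbb E\|P_{\hat q}-P_q\|_1+\sqrt{S_n(\mathcal Q)/M}+2\,\mathbb P(q\text{ is open},\ q\notin\mathcal Q).$$

> **Lemma 7.** Let $\mathcal Q_K$ be the class of all questions with at most $K$ answers. For $n\ge1$:
>
> 1. $S_n(\mathcal Q_\infty)\le\exp(Cn^{1/3})$.
> 2. $S_n(\mathcal Q_K)\le n^2\big(C(1+n/K^3)\big)^{K/2}$ for finite $K$.
> 3. For $2\le K<\infty$, the aligned questions in $\mathcal Q_K$ with margin at most $4w^2$ have Shtarkov sum at most $C_Kn^{K/2-1}(1+w\sqrt n)$.

**Related work.** Learning a prior from parallel problems is the empirical Bayes idea of Robbins (1956). Allocation under a known prior has been studied in crowd labeling (Chen et al., 2013; Hu and Frazier, 2016), and Liu et al. (2026) brought that approach to SC. Z. Wang et al. (2026) fit budgeted policies on labeled calibration data. S. Wang et al. (2026) do so as well, and report that adding features can worsen a learned allocator. Our pilot step uses the resampling that Feng et al. (2026) use for evaluation.

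The exponent $1/3$ and the ratio $n/K^3$ come from the compression of patterns over large alphabets (Orlitsky et al., 2004; Shamir, 2006). Acharya et al. (2013) bound the logarithm of the corresponding Shtarkov sum by $n^{1/3}$ times a power of $\ln n$. That extra factor would enter Theorem 1, so we include a proof of the form we need. It borrows their Poissonization and grouping of probabilities. It also uses local polynomial approximation in the spirit of Han et al. (2018), and barycentric spanners (Awerbuch and Kleinberg, 2008).

## 5 Conclusion and Future Work

We determined how many questions a hyperparameter-free method needs to be uniformly near-optimal on aligned datasets. The answer is polynomial in the budget for a fixed number of options and exponential in its cube root for free response. The lower bounds use datasets in which the tail predicts the margin, and we do not claim that real benchmarks behave this way. They do show that any stronger guarantee must restrict the datasets or the competing algorithms, and that specifying the margin distribution is not enough.

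For fixed $K$, Theorem 2 leaves the decay exponent between $2/(K+22)$ and $2/K$. Closing this gap is open, as is finding a computationally efficient version of the planning step.

## References

- Acharya, Das, Jafarpour, Orlitsky, Suresh. Tight bounds for universal compression of large alphabets. ISIT, 2013.
- Aggarwal, Madaan, Yang, Mausam. Let's sample step by step. EMNLP, 2023.
- Awerbuch, Kleinberg. Online linear optimization and adaptive routing. JCSS, 2008.
- Chen, Lin, Zhou. Optimistic knowledge gradient policy for optimal budget allocation in crowdsourcing. ICML, 2013.
- Feng, Alonso, Odonnat, Feofanov, Redko. Optimal self-consistency for efficient reasoning with large language models. ICML, 2026. arXiv:2511.12309.
- Han, Jiao, Weissman. Local moment matching. COLT, 2018.
- Hu, Frazier. Bayes-optimal effort allocation in crowdsourcing: bounds and index policies. 2016. arXiv:1512.09204.
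- Huang, Ma, Zhou. Optimal Bayesian stopping for efficient inference of consistent LLM answers. ICML, 2026. arXiv:2602.05395.
- Li et al. Escape sky-high cost: early-stopping self-consistency for multi-step reasoning. ICLR, 2024.
- Liu et al. PETS: a principled framework towards optimal trajectory allocation for efficient test-time self-consistency. ICML, 2026. arXiv:2602.16745.
- Orlitsky, Santhanam, Zhang. Universal compression of memoryless sources over unknown alphabets. IEEE Trans. Inf. Theory, 2004.
- Ouhamma, Degenne, Gaillard, Perchet. Online sign identification. NeurIPS, 2021.
- Robbins. An empirical Bayes approach to statistics. Third Berkeley Symposium, 1956.
- Shamir. Universal lossless compression with unknown alphabets: the average case. 2006. arXiv:cs/0603068.
- Shtarkov. Universal sequential coding of single messages. Probl. Inf. Transm., 1987.
- Tao, Blanco, Peng, Zhou. Thresholding bandit with optimal aggregate regret. NeurIPS, 2019.
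- S. Wang, Wang, Wang, Liu, Zhang. Where should the next sample go? 2026. arXiv:2612.10487.
- X. Wang et al. Self-consistency improves chain of thought reasoning in language models. ICLR, 2023.
- Z. Wang, Zhu, Hu. Pareto frontier of LLM test-time compute. 2026. arXiv:2612.23018.

# Appendix

## A Proofs

We use three standard facts. The unit ball of $\mathbb R^d$ has volume at most $(2\pi e/d)^{d/2}$. Sorting two vectors does not increase their $\ell_2$ or $\ell_\infty$ distance. The empirical distribution $\hat\mu$ of $t$ samples satisfies

$$\mathbb E\|\hat\mu-\mu\|_2^2\le1/t,\qquad\mathbb E\|\sqrt{\hat\mu}-\sqrt\mu\|_2^2\le K/t,\tag{1}$$

where the second bound assumes at most $K$ answers.

### A.1 Proof of Proposition 5

Let $\alpha$ be the reciprocal of a sufficiently large integer depending only on $L$, and put $\gamma=\alpha^2$. The constants $c$ and $C$ are chosen after $\alpha$.

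**Fingerprints.** The set

$$V=\Big\{v\in\mathbb R^d:\ v_1\ge\dots\ge v_d\ge0,\ \sum_jv_j\le\gamma\Big\}$$

has volume $\gamma^d/(d!)^2$. Take a maximal $\delta$-separated subset in $\ell_2$, with $\delta=8/\sqrt{\gamma n}$. The $\delta$-balls around its points cover $V$, so its size is at least

$$\Big(\frac{\gamma}{5\delta d^{3/2}}\Big)^d=\Big(\frac{\gamma^3n}{1600\,d^3}\Big)^{d/2}\ge\frac{4\rho N}{\alpha^3}.$$

The last inequality is the hypothesis. From these points form $B\ge2\rho N/\alpha^2$ disjoint blocks of $1/\alpha$ fingerprints each.

**Datasets.** Let $q(v,m)$ have probabilities $(p_1,p_2,v)$, with $p_1+p_2=1-\sum_jv_j$ and $\sqrt{p_1}-\sqrt{p_2}=\sqrt m$. Answer 1 is correct. Put

$$m_0=\alpha^3/n,\qquad m_1=100\alpha/n.$$

We have $p_1-p_2\le\sqrt{2m}$, and $m_1\le\gamma^2$ because $n\ge C$. So for both margins,

$$\tfrac12-\tfrac\gamma2\le p_1\le\tfrac12+\gamma,\qquad p_2\ge\tfrac14.$$

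A member of the family marks one fingerprint in each block. With probability $1-\rho$, a question has a single answer. Otherwise it is *hard*, and its fingerprint $v$ is uniform over the union of the blocks. A hard question is $q(v,m_1)$ if $v$ is marked and $q(v,m_0)$ if not. This proves item 1.

**An algorithm that knows the marks.** Draw two samples for every question, and keep the first as the default answer. At least $T/3$ samples remain. Then process, in order, the questions whose two samples differ:

- Draw $n_0=\lfloor n/12\rfloor$ fresh samples. Sort their frequencies, delete the top two, pad with zeros, and find the nearest fingerprint.
- If that fingerprint is marked, draw $n_1=\lfloor n/(24\alpha)\rfloor$ fresh samples and replace the default by their plurality.

If the budget runs out, keep the defaults on the unfinished questions.

By (1), the fingerprint is misidentified with probability at most $4/(n_0\delta^2)\le\gamma$.

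For two disjoint sets of answers with masses $p>p'$, Chernoff's bound shows that the second is drawn at least as often as the first in $t$ samples with probability at most $\exp(-t(\sqrt p-\sqrt{p'})^2)$. Compare answer 1 with answer 2 and with the merged tail. The final vote on a marked question then fails with probability at most $2e^{-m_1n_1}\le2e^{-4}<0.04$.

The demands of the questions after their first two samples are independent. Each lies in $[0,n/\alpha]$ and has mean at most $\rho(n_0+2\alpha n_1)\le\bar x/6$. Fix a question. By Chebyshev's inequality, the other questions demand more than $T/4$ in total with probability at most $24/(\alpha\rho N)\le\gamma$. Outside this event, which is independent of the fixed question, that question is fully processed, because $n/\alpha\le T/12$.

Single-answer questions are always answered correctly. An unmarked hard question is answered correctly with probability at least $p_1-\gamma\ge1/2-2\gamma$. On a marked question, the first two samples differ with probability at least $1-p_1$. Its success probability is therefore at least

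$$p_1^2+0.96(1-p_1)(1-\gamma)^2\ge0.6.$$

Every member of the family thus satisfies

$$\mathrm{err}^*(\mathcal D)\le\rho\big(\tfrac12-\tfrac\alpha{10}+2\alpha^2\big).\tag{2}$$

**An algorithm that does not know the marks.** Choose the marks independently and uniformly, and fix a question $i$. Let $W_i$ specify all the other questions, including the $N$ additional ones. Let it also specify whether $i$ is hard and, if so, its fingerprint.

Let $G_i$ be the event that $i$ is hard and no other question lies in its block. This event is determined by $W_i$, and

$$\mathbb P(i\text{ is hard and }G_i\text{ fails})\le\rho\cdot\frac{2\rho N}{B}\le\rho\alpha^2.$$

Given $W_i$, on $G_i$, question $i$ is marked with probability exactly $\alpha$. Treating the samples of the other questions as internal randomness, the algorithm runs one sequential procedure on $i$, the same in both cases. Let $t_i=t_i(W_i)$ be its expected number of samples when $i$ is unmarked. The budget constraint gives

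$$\frac1N\sum_i\mathbb E[\mathbf 1_{G_i}t_i]\le\frac{L\bar x}{1-\alpha}\le2L\bar x.\tag{3}$$

Consider two answer distributions with the same tail, whose first two entries are at least $1/4$ and differ between the distributions by at most $\sqrt{2m}$. Their KL divergence is at most their $\chi^2$ divergence, which is at most $16m$. Suppose a procedure uses $t$ samples on average under the first distribution. By Wald's identity and Pinsker's inequality, its two transcript laws are within total variation $\sqrt{8mt}$.

First compare $q(v,m_0)$ with the distribution obtained by exchanging answers 1 and 2. The procedure sees only coincidences, so the exchange swaps its probabilities of returning these two answers. Its success probability on $q(v,m_0)$ is therefore at most $\frac12+\sqrt{2m_0t_i}$.

Next compare $q(v,m_0)$ with $q(v,m_1)$. The success probability rises by at most $\sqrt{8m_1t_i}$. So on $G_i$, the success probability given $W_i$ is at most

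$$\tfrac12+\sqrt{2m_0t_i}+\alpha\sqrt{8m_1t_i}\le\tfrac12+30\alpha^{3/2}\sqrt{t_i/n}.$$

By (3) and Cauchy–Schwarz,

$$\frac1N\sum_i\mathbb E\big[\mathbf 1_{G_i}\sqrt{t_i/n}\big]\le\sqrt{\rho\cdot2L\bar x/n}=\rho\sqrt{2L}.$$

The algorithm's error, averaged over the family, is thus at least

$$\rho\big(\tfrac12-\alpha^2-30\sqrt{2L}\,\alpha^{3/2}\big).$$

For small $\alpha$, this exceeds the right side of (2) by at least $\rho\alpha/20$. ∎

### A.2 Proof of Proposition 6

Define

$$\bar P=\mathbb E[\mathbf 1\{q\text{ is open}\}P_q],\qquad\Delta=\|\hat P-\bar P\|_1,\qquad\xi=\Delta/\epsilon.$$

**Estimation.** Let $U_i=\mathbf 1\{q_i\text{ is open},\,q_i\in\mathcal Q\}P_{q_i}$ and $g(y)=\sup_{q\in\mathcal Q}P_q(y)$. The $U_i$ are i.i.d., and $\operatorname{Var}U_i(y)\le g(y)\,\mathbb EU_i(y)$. By Cauchy–Schwarz,

$$\mathbb E\Big\|\frac1M\sum_{i\le M}U_i-\mathbb EU_1\Big\|_1\le\sum_y\sqrt{\frac{g(y)\,\mathbb EU_1(y)}M}\le\sqrt{\frac{S_n(\mathcal Q)}M}.$$

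Adding the effects of replacing $q_i$ by $\hat q_i$ and of the open questions outside $\mathcal Q$ gives $\mathbb E\Delta\le\eta$.

**Reduction to a rule.** Let $\mathcal A$ be any algorithm with budget $T$. Place a given question in a uniformly random position, simulate the other questions from $\mathcal D$, and run $\mathcal A$. On a question from $\mathcal D$, this procedure has error $\mathrm{err}(\mathcal A,\mathcal D)$ and mean cost at most $\bar x$.

Make it abstain if it requests more than $n$ samples. By Markov's inequality this has probability at most $\epsilon$. We obtain a rule $\pi$ with $\bar Pb_\pi\le\bar x$ and

$$1-\mathrm{err}(\mathcal A,\mathcal D)\le\mathbb P(q\text{ is settled})+\bar Pa_\pi+\epsilon.\tag{4}$$

**Planning.** We have $\hat Pb_\pi\le\bar x+n\Delta=\bar x(1+\xi)$. So the rule that runs $\pi$ with probability $(1-3\epsilon)/(1+\xi)$, and otherwise abstains, is feasible in Step 2. This probability is at least $1-3\epsilon-\xi$. Therefore

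$$\bar Pa_{\hat\pi}\ge\bar Pa_\pi-3\epsilon-\xi-2\Delta,\qquad\bar Pb_{\hat\pi}\le\bar x(1-3\epsilon+\xi).\tag{5}$$

**The hard budget.** At least $(1-2\epsilon)T$ samples remain for Step 3. Given the pilot, the Step 3 demands of the non-pilot questions are i.i.d. in $[0,n]$ with mean $\bar Pb_{\hat\pi}$. Here a settled question has demand zero.

Consider the first $\lfloor N/(1+2\xi)\rfloor$ of these questions, or all of them if there are fewer. Since $\epsilon\le1/6$, their total demand has mean at most $(1-3\epsilon)T$ and variance at most $nT$. It exceeds the remaining budget with probability at most

$$\frac{nT}{(\epsilon T)^2}=\frac1{\epsilon^3N}\le\epsilon.$$

Given the pilot, the expected fraction of unfinished questions is thus at most $2\xi+1/N+\epsilon\le2\xi+2\epsilon$.

The pilot questions contribute at most $M/N\le\epsilon$ to the error, and mistakes of the screen contribute at most $\epsilon$. Combining these losses with (4) and (5), the error of Pilot-SC is at most

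$$\mathrm{err}(\mathcal A,\mathcal D)+8\epsilon+3\,\mathbb E\xi+2\,\mathbb E\Delta\le\mathrm{err}(\mathcal A,\mathcal D)+8\epsilon+5\eta/\epsilon.$$

Taking the infimum over $\mathcal A$ completes the proof. ∎

### A.3 Proof of Lemma 7

Let $\mathrm{Poi}_\lambda$ be the Poisson mass function. Replace the multinomial counts by independent Poisson counts with means $\lambda_j=n\mu_j$. Since $\mathrm{Poi}_n(n)\ge1/(e\sqrt n)$, each multinomial probability is at most $e\sqrt n$ times the corresponding Poisson probability. Call $\lfloor\sqrt{\lambda_j}\rfloor$ the *level* of answer $j$.

**An envelope.** Let $f_\ell(y)$ be the supremum of $\mathrm{Poi}_\lambda(y)$ over means of level $\ell$, and put $\sigma=\ell+1$. For $t=\pm1/\sigma$,

$$\mathrm{Poi}_\lambda(y)=\mathrm{Poi}_{\lambda e^t}(y)\exp\big(\lambda(e^t-1-t)-t(y-\lambda)\big).$$

Here $\lambda(e^t-1-t)\le\lambda t^2\le1$ and $|\lambda-\ell^2|\le2\sigma$. Also $\max_y\mathrm{Poi}_\nu(y)\le C/\sqrt{1+\nu}$. Choosing the better sign of $t$ gives

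$$f_\ell(y)\le\frac C\sigma\,e^{-|y-\ell^2|/\sigma},\qquad\text{and hence}\qquad\sum_yf_\ell(y)\le C.\tag{6}$$

**Item 2.** The count of the correct answer takes at most $n+1$ values. List the levels of the wrong answers as $\ell_1\le\dots\le\ell_K$, padding with zeros. They satisfy $\sum_j\ell_j^2\le n$. By (6), each such list contributes at most $e\sqrt n\,(n+1)C^K$ to $S_n$.

The numbers $\ell_j+j$ are distinct positive integers whose squares sum to at most $2n+2K^3$. Their $K!$ orderings give disjoint unit cubes in the ball of that squared radius, and different lists give different cubes. The number of lists is therefore at most

$$\frac1{K!}\Big(\frac{2\pi e(2n+2K^3)}K\Big)^{K/2}\le\big(C(1+n/K^3)\big)^{K/2}.$$

This proves item 2.

**Item 3.** Now list the levels of all answers as $\ell_1\ge\dots\ge\ell_K$, so that answer 1 is correct. We have $\ell_1+1>\sqrt{n/K}$. The count of answer 1 is determined by the other counts. By (6), each list contributes at most

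$$e\sqrt n\cdot\frac{C}{\ell_1+1}\cdot C^{K-1}\le C_K.$$

There are at most $(\sqrt n+1)^{K-2}$ choices of $(\ell_3,\dots,\ell_K)$ and at most $2w\sqrt n+2$ choices of $\ell_1-\ell_2$. Fix these. The sum $\sum_j\ell_j^2$ lies in $[n-3K\sqrt n,\,n]$, and raising both $\ell_1$ and $\ell_2$ by one increases it by at least $\sqrt{n/K}$. Only $C_K$ values of $\ell_1$ are therefore possible. This proves item 3.

**Item 1.** We bound the contribution of each level of wrong answers and then combine the levels.

*Step 1: a dimension bound.* Suppose that a family of nonnegative functions on a finite set spans a space of dimension $D$, and that each function sums to at most 2. Then their pointwise supremum sums to at most $2D$.

To see this, choose from the closure of the family a basis of the span with maximal absolute determinant. By Cramer's rule, every member has coordinates in $[-1,1]$. It is therefore bounded by the sum of the basis functions.

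*Step 2: one positive level.* Consider the multiset of $h\ge1$ independent Poisson counts whose means all have level $\ell\ge1$. We claim that this family of laws has Shtarkov sum at most

$$\psi(h)=\exp\big(C\ln^2(h+1)\big),$$

uniformly in $\ell$.

Put $z=(y-\ell^2)/\sigma$. By (6), we can choose $u=\ln h+C\ge1$ so that $\sum_{y:|z|>u}f_\ell(y)\le1/h$. Call $y$ *central* if $|z|\le u$. We can write

$$\mathrm{Poi}_\lambda(y)=\kappa_\lambda\,\mathrm{Poi}_{\ell^2}(y)\,e^{\theta z},\qquad\theta=\sigma\ln(\lambda/\ell^2)\in[0,4],$$

where $\kappa_\lambda>0$ does not depend on $y$. For central $y$, replace $e^{\theta z}$ by the first $R=\lceil30u\rceil$ terms of its Taylor series. The relative error is at most

$$e^{8u}(4eu/R)^R\le e^{-22u}\le1/(2h).$$

Take $j\le h$ of the counts, and view the probability that they form a given multiset of central values as a function of that multiset. After the replacement, this function changes by a factor between $1/2$ and $2$. The new function is a linear combination of

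$$\sum_{\text{distinct orderings }(y_1,\dots,y_j)}\ \prod_{i=1}^j\mathrm{Poi}_{\ell^2}(y_i)\,z_i^{e_i},\qquad0\le e_i<R.$$

Each of these depends only on the multiset of exponents $e_i$, so there are at most $(h+1)^R$ of them. By Step 1, the supremum of the original probabilities sums to at most $4(h+1)^R$ over central multisets of size $j$.

For a general multiset, sum over the $\binom hj$ choices of which counts are central, and bound each remaining factor by $f_\ell$. The Shtarkov sum is at most

$$4(h+1)^R\sum_{j=0}^h\binom hjh^{-(h-j)}\le4e\,(h+1)^R.$$

This proves the claim. Set $\psi(0)=1$.

*Step 3: level zero.* Here the means are below 1 and sum to at most $n$. We need only multisets of nonzero counts with total at most $n$. Choose an integer $u\le C\ln(n+1)$ with $n\sum_{y>u}1/y!\le1$. The counts in $\{1,\dots,u\}$ form one of at most $(n+1)^u$ multisets.

For $y\ge1$ we have $\sum_j\mathrm{Poi}_{\lambda_j}(y)\le n/y!$. By a union bound, the counts above $u$ have multiplicities $(\phi_y)_{y>u}$ with probability at most

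$$\prod_{y>u}\frac{(n/y!)^{\phi_y}}{\phi_y!}.$$

These bounds sum to at most $e$. Level zero thus contributes a factor of at most $e(n+1)^u\le\exp(C\ln^2(n+1))$.

*Step 4: all levels.* Let $h_\ell$ be the number of wrong answers at level $\ell\ge1$, so that $\sum_\ell\ell^2h_\ell\le n$. The multisets at different levels are independent, and together with the count of the correct answer they determine $Y$. Hence

$$S_n(\mathcal Q_\infty)\le e\sqrt n\,(n+1)\,e^{C\ln^2(n+1)}\sum_{(h_\ell):\,\sum\ell^2h_\ell\le n}\ \prod_\ell\psi(h_\ell).$$

Define $F(t)=\ln\sum_{h\ge0}\psi(h)e^{-t^2h}$. This function is decreasing. It is $O(\ln^2(2/t))$ for $0<t\le1$ and $O(e^{-t^2})$ for $t\ge1$, so it is integrable on $(0,\infty)$.

Multiply each term of the last sum by $\exp\big(n^{-2/3}(n-\sum_\ell\ell^2h_\ell)\big)\ge1$, and drop the constraint. The sum is then at most

$$\exp\Big(n^{1/3}+\sum_{\ell\ge1}F(\ell n^{-1/3})\Big)\le\exp\Big(n^{1/3}\Big(1+\int_0^\infty F\Big)\Big).$$

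This proves item 1. ∎

### A.4 Proof of Theorem 1

**Lower bound.** Apply Proposition 5 with

$$d=\lfloor k\rfloor-2,\qquad n=C'\max\{\bar x,n^*\}.$$

For large $N$ we have $d\ge k-3\ge k/2$. Also $\ln N\le k^2$. For a large constant $C'$, it follows that

$$(cn/d^3)^{d/2}\ge(cC')^{k/4}N^{1-3/k}\ge(cC')^{k/4}e^{-3k}N\ge CN.$$

Since $n^*\le e^{2\sqrt{\ln N}}\ln^3N$, we also have $\rho N\ge C$ for large $N$. The excess error is at least $c\rho=(c/C')\min\{1,\bar x/n^*\}$.

**Accuracy of the pilot.** Describe $q$ by the probability $u_0$ of its correct answer and the sorted probabilities $u_1\ge u_2\ge\cdots$ of its wrong answers. Describe $\hat q$ by $\hat u$ in the same way, and put $\delta=\sup_j|u_j-\hat u_j|$. For aligned $q$, the vectors $u$ and $\hat u$ are the sorted versions of $\mu$ and $\hat\mu$. So (1) gives $\mathbb E\delta\le1/\sqrt{n'}$.

For either question, replace each draw of an answer with index above $J$ by a new answer that never repeats. Each such index has probability at most $1/J$, so this changes $Y$ with probability at most $\binom n2/J$. After the replacement, the two laws of $Y$ are within total variation $n(J+1)\delta$. Therefore

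$$\tfrac12\|P_{\hat q}-P_q\|_1\le n(J+1)\delta+n^2/J.$$

With $n'=n^{16}$, $J=n^4$ and $n\ge2$, we obtain

$$\mathbb E\|P_{\hat q}-P_q\|_1\le4n^{-2}.\tag{7}$$

**Upper bound.** Write $S=S_n(\mathcal Q_K)\ge1$, and suppose that

$$n\ge6\bar x,\qquad n^{22}S\le N.\tag{8}$$

Run Pilot-SC with no screen, $n'=n^{16}$ and $M=\lceil n^4S\rceil$. Then $Mn'\le N/n\le\epsilon T$ and $N\ge n^4\ge\epsilon^{-4}$. By (7), $\eta\le5n^{-2}\le5\epsilon^2$. Proposition 6 bounds the excess error by $33\bar x/n$.

It remains to find an integer $n\ge cn^*$ with $n^{22}S\le N$. If this $n$ is below $6\bar x$, the claimed upper bound is trivial. Let $c_1<e^{-2}$ satisfy $\sqrt{2Cc_1}\le e^{-120}$, where $C$ is the constant in item 2 of Lemma 7.

- Suppose that $c_1N^{2/K}\ge1$. Then $k=K$, and we take $n=\lfloor c_1n^*\rfloor$. Item 2 gives $S\le n^2e^{-120K}N$. Since $\ln N\le K^2$, we have $n\le K^3N^{2/K}\le e^{5K}$. Thus $n^{22}S\le N$.
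- Otherwise $n^*=O(\ln^3N)$. Take $n=\lfloor c_2\ln^3N\rfloor$, with $c_2$ small enough that item 1 gives $S\le\sqrt N$. For large $N$ we also have $n^{22}\le\sqrt N$.

Finally, $n^*=e^2\ln^3N$ when $K=\infty$. ∎

### A.5 Proof of Theorem 2

**Lower bound.** Apply Proposition 5 with

$$d=K-2,\qquad n=C_K'\max\{\bar x,T^{2/K}\}.$$

Since $\rho N=T/n$, the packing condition has the form $n^{K/2}\ge C_KT$, which holds for large $C_K'$. Moreover $\rho=\min\{1,\zeta^{2/K}\}/C_K'$ and $\rho N\ge N^{1/3}/C_K'$. The proposition therefore applies for large $N$ and gives the bound.

**Upper bound.** Put $s=K/2-1$ and $\epsilon_0=(4\zeta)^{1/(s+12)}$. We may assume $\epsilon_0\le1/12$, since otherwise the bound is trivial. Take $n=\lfloor\bar x/\epsilon_0\rfloor$, so that $\epsilon=\bar x/n\in[\epsilon_0,2\epsilon_0]$. Set

$$t_0=\lfloor\epsilon\bar x\rfloor,\qquad w^2=\frac{8K}{\epsilon^3\bar x},\qquad n'=\lceil n\epsilon^{-4}\rceil,\qquad M=\lceil\bar x^s\epsilon^{-s-6}\rceil.$$

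The screen draws $t_0$ samples and settles the question by plurality if the empirical margin exceeds $w^2$. If $t_0=0$, it settles nothing. Let $\mathcal Q$ be the class of aligned questions in $\mathcal Q_K$ with margin at most $4w^2$.

If $t_0=0$, then $w>1$ and every question lies in $\mathcal Q$. Otherwise $t_0\ge\epsilon\bar x/2$. By (1), we then have $\|\sqrt{\hat\mu}-\sqrt\mu\|_2\le w/2$ except with probability at most $4K/(t_0w^2)\le\epsilon^2$. When this inequality holds, a settled question is answered correctly and an open question lies in $\mathcal Q$.

Since $w\sqrt n=\sqrt{8K}\,\epsilon^{-2}$, item 3 of Lemma 7 gives $S_n(\mathcal Q)\le C_K\bar x^s\epsilon^{-s-2}$. Hence $\sqrt{S_n(\mathcal Q)/M}\le C_K\epsilon^2$.

For any two distributions, the product laws of $n$ samples are within total variation $\sqrt n\,\|\sqrt\mu-\sqrt{\mu'}\|_2$. Applying this to the sorted probabilities and using (1),

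$$\mathbb E\|P_{\hat q}-P_q\|_1\le2\sqrt{nK/n'}\le2\sqrt K\,\epsilon^2.$$

Thus $\eta\le C_K\epsilon^2$. The inequality $\epsilon^{s+12}\ge4\bar x^s/N$ gives $N\ge\epsilon^{-4}$ and

$$Mn'\le4\bar x^{s+1}\epsilon^{-s-11}\le\epsilon T.$$

Proposition 6 bounds the excess error by $C_K\epsilon$. Since $s+12=(K+22)/2$, this is the claimed bound. ∎

### A.6 Proofs of Corollaries 3 and 4

**Corollary 3.** If $\ln N/\bar x^{1/(3r)}\to\infty$, Theorem 1 bounds the excess error by $C\bar x/\ln^3N=o(\bar x^{1-1/r})$.

Conversely, apply Proposition 5 with

$$d=\lfloor\ln N\rfloor,\qquad n=C'\max\{\bar x^{1/r},\ln^3N\},$$

where $C'$ is large and depends on $r$. We have $(cn/d^3)^{d/2}\ge(cC')^{d/2}\ge CN$, and $\rho N\to\infty$ by assumption.

Since $n^r\ge(C')^r\bar x$, we also have $\rho\le(c/n)^{1-r}$. In the resulting datasets, $\mathbb P(m\le t)$ is zero for $t<c/n$ and at most $\rho$ for $t<1$. They therefore satisfy the margin condition. The minimax excess error is at least

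$$c'\min\{\bar x^{1-1/r},\ \bar x/\ln^3N\},$$

with $c'$ depending on $r$. This is not $o(\bar x^{1-1/r})$ if $\ln N/\bar x^{1/(3r)}$ stays bounded along a subsequence. ∎

**Corollary 4.** The lower bound follows from the last sentence of Proposition 5, with the parameters of Appendix A.4.

For the upper bound, use $M$ calibration questions as the pilot and mark the true correct answer in each $\hat q_i$. Then $u_0$ and $\hat u_0$ refer to the same answer, while the other coordinates are sorted. So $\delta\le\|\hat\mu-\mu\|_\infty$ still holds, and (7) follows. Neither the proof of Proposition 6 nor items 1 and 2 of Lemma 7 use alignment. The rest of Appendix A.4 applies unchanged. ∎
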